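# Attack Confinement in Discrete-Time Distributed Multi-Agent Systems: An Exact Threshold for Compensators Driven by the Local Tracking Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an actuator attack can be confined, meaning that intact agents are not perturbed at all and compromised agents stay boundedly close to their normal trajectories. The agents are identical, stabilizable and have spectral radius one, and a bound on the attack magnitude is known. As in the architecture of Mustafa and Modares, each compensator sees only its own local neighborhood tracking error and an attack-free prediction of it. Otherwise it is an arbitrary deterministic causal map. We prove that confinement is possible if and only if a number $\rho$, determined by the graph and the admissible sets of compromised agents, is less than one. For $\rho<1$, a dead-zone compensator confines all admissible attacks. With uncorrupted sensors, a variant also recovers compromised agents asymptotically from internal-model attacks. For $\rho>1$, any compensator with bounded error must allow a fixed fraction of the attack to reach intact agents. For $\rho=1$, we prove a trade-off between propagation and error, and attain its order for single integrators on a directed ring. Against $F$ compromised agents on unweighted graphs with a spanning tree, in-degree $2F$ always suffices. For undirected $(2F-1)$-regular graphs, deciding confinability is coNP-complete.

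## I. Introduction

In a distributed multi-agent system (DMAS), agents synchronize by reacting to their disagreement with their neighbors. The same reaction spreads attacks. Mustafa and Modares [1] showed that, under the standard protocol, an attack on one agent disturbs the agents reachable from it. They also showed that an attack on a root node which follows the internal model principle (IMP) destabilizes the network; see also [2]. Their remedy compares each local neighborhood tracking error with a prediction of its normal value. Its aims are to recover compromised agents and to stop propagation, with no restriction on the graph or on the number of compromised agents.

Earlier mitigation methods fall broadly into two groups. The first identifies or discards misbehaving agents, under conditions on connectivity [3], [4] or robustness [5]. Hashimoto, Chong and Dimarogonas [6] give an exact limit on the number of faults that an $\ell_1$ estimator can reconstruct. These methods use individual neighbor values or exchanged estimates, which carry more information than one aggregated error.

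The second group compensates without identification. Some designs use the agent's own absolute state [7]. Among those using relative information, the dead-zone protocols of [8], [9] are closest to ours. They bound disagreement, but do not require undisturbed agents to keep their trajectories. That requirement has analogues in fault containment for self-stabilizing algorithms [10] and in isolators for static flow networks [11]. To our knowledge, it has not been determined when feedback from the tracking error can meet it.

This paper answers that question for all deterministic compensators with the information pattern of [1], assuming agents of spectral radius one and a known attack bound. First, we show that IMP-based attacks defeat every such compensator when a graph index $\rho$ is at least one, and we bound the propagation that is then unavoidable. Next, we design confining compensators whenever $\rho<1$, including for attacks on roots. Finally, we express the condition through degrees and cliques.

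Several ideas are borrowed. The lower bounds use an induction on what a silent agent knows, as in the muddy children puzzle [12]. The index $\rho$ is a cone spectral radius [13], built from a quantity resembling Tropp's exact recovery coefficient [14]. The invariance proof resembles arguments that iterative thresholding produces no false positives [15]. Recovery uses the internal model of [16].

## II. Notations and Preliminaries

This section fixes the graph notation, the class of compensators and the objective.

### A. Graph Theory

Consider a directed graph on $N$ nodes with weights $a_{ij}\ge0$, $a_{ii}=0$, where $a_{ij}>0$ means that $j$ is an in-neighbor of $i$. Let $h_i=\sum_j a_{ij}$. Define the stochastic matrix $P=[p_{ij}]$ by $p_{ij}=a_{ij}/h_i$, with $p_{ii}=1$ if $h_i=0$. A *root* is a node from which all nodes are reachable. The family $\mathcal S$ lists the sets of agents that may be compromised together. It is closed under taking subsets and has a nonempty member.

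Vector inequalities are entrywise, $\|\cdot\|$ is the Euclidean or induced norm, and $\dagger$ denotes the pseudoinverse.

**Assumption 1.** The graph has a spanning tree, and no $S\in\mathcal S$ contains all roots.

The second part excludes only a hopeless case, since a signal injected equally into all roots is invisible in their tracking errors.

The Markov chain $P$ can reach every root from every node, so the submatrix $P_{SS}$ is Schur for $S\in\mathcal S$. For $\tau\in\mathbb R^N$, let $G_S\tau$ be the unique vector $\phi$ with
$$\phi_j=0\quad(j\notin S),\qquad \phi_j-(P\phi)_j=\tau_j\quad(j\in S).\tag{1}$$
On $S$ it equals $\sum_{t\ge0}P_{SS}^t\tau_S$, so $G_S$ is a nonnegative matrix. For $\tau\ge0$ put
$$T(\tau)_i=\max_{S\in\mathcal S,\ i\notin S}(PG_S\tau)_i,\qquad \Theta=\max_{S\in\mathcal S}\|G_S\mathbf 1\|_\infty\ge1.$$
Thus $T(\tau)_i$ is the largest tracking error that an intact agent $i$ can be shown while intact agents stay in place and each compromised agent $j$ is shown at most $\tau_j$. The map $T$ is continuous, monotone and positively homogeneous.

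**Definition 1.** The *confinement index* is
$$\rho=\max\{r\ge0:\ T(\tau)\ge r\tau\text{ for some }\tau\ge0,\ \|\tau\|_\infty=1\}.$$
The maximum exists by compactness. From now on $\tau$ is a maximizing vector and $\tau_*$ is its smallest positive entry.

**Lemma 1.** If $\sigma>0$ and $T(\sigma)\le r\sigma$, then $\rho\le r$. Moreover, $\rho<1$ if and only if some $s\ge0$ satisfies
$$s\ge\mathbf 1+T(s).\tag{2}$$

*Proof.* Scale $\sigma$ so that $\tau\le\sigma$ with equality at some $i$. Then $\rho\tau_i\le T(\tau)_i\le T(\sigma)_i\le r\tau_i$, so $\rho\le r$. In particular, (2) implies $\rho<1$.

Conversely, let $\rho<1$. The sequence $s^0=0$, $s^{t+1}=\mathbf 1+T(s^t)$ is nondecreasing, so $s^t\le\mathbf 1+T(s^t)$. If it were unbounded, a limit point $\sigma$ of $s^t/\|s^t\|_\infty$ would satisfy $\sigma\le T(\sigma)$, contradicting $\rho<1$. It therefore converges to a solution of (2). $\square$

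### B. Predictor-Based Compensation in DMAS

The agents obey
$$x_i(k+1)=Ax_i(k)+B\big(u_i(k)+f_i(k)\big),\qquad x_i\in\mathbb R^n,\ u_i\in\mathbb R^m,$$
where $f_i$ is the actuator attack.

**Assumption 2.** The pair $(A,B)$ is stabilizable, $B$ has full column rank, and $A$ has spectral radius one.

Both assumptions are in force unless stated otherwise. Let $\Sigma$ be the set of eigenvalues of $A$ on the unit circle, and let $q$ be the size of their largest Jordan block. The marginally stable case analyzed in [1] is $q=1$. Positive constants $c_0,C$ depend only on $(A,B)$ and may change between occurrences.

The standard protocol is $u_i=cK\varepsilon_i$, where $\varepsilon_i=(1+h_i)^{-1}\sum_ja_{ij}(x_j-x_i)$. The predictor of [1], initialized at $\hat x(0)=x(0)$, generates the attack-free values $\hat x_i,\hat u_i,\hat\varepsilon_i$. With $\tilde x_i=x_i-\hat x_i$ and $\tilde u_i=u_i-\hat u_i$,
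$$\tilde x_i(k+1)=A\tilde x_i(k)+B\big(\tilde u_i(k)+f_i(k)\big),\qquad \tilde x_i(0)=0.\tag{3}$$
Up to a known factor, the measured tracking error minus its prediction is
$$e_i(k)=\sum_jp_{ij}\big(\tilde x_j(k)-\tilde x_i(k)\big)+\nu_i(k),\tag{4}$$
where $\nu_i$ collects sensor attacks and noise. We take $\nu=0$ except in Theorem 3.

**Definition 2.** A *compensator* is a family of deterministic maps
$$\tilde u_i(k)=\mu_{i,k}\big(e_i(0),\dots,e_i(k)\big),\qquad \mu_{i,k}(0,\dots,0)=0.$$

The maps may be discontinuous and time-varying. They may depend on the whole graph, on $\mathcal S$ and on the attack bound. As in [1], compromised agents continue to run their compensators.

**Definition 3.** Fix $b>0$. An *admissible attack* consists of a set $S\in\mathcal S$ and signals with $\|f_i(k)\|\le b$ for $i\in S$ and $f_i=0$ for $i\notin S$. Agents outside $S$ are *intact*. A signal is *IMP-based* if $f_i(k)=\operatorname{Re}\sum_{\lambda\in\Sigma}\lambda^kc_{i\lambda}$ for constant vectors $c_{i\lambda}$.

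**Definition 4.** For finite $\delta,D\ge0$, a compensator is *$(\delta,D)$-confining* if, under every admissible attack and at all times,
$$\|\tilde u_i(k)\|\le\delta\ \text{ for intact }i,\qquad \|\tilde x_i(k)\|\le D\ \text{ for all }i.$$
It is *confining* if this holds with $\delta=0$ and some $D$.

By (3), a bound $\delta_x$ on the deviation of an intact agent bounds its input by $\|B^\dagger\|(1+\|A\|)\delta_x$. Lower bounds on $\delta$ therefore give lower bounds on the displacement of intact agents.

**Remark 1.** The controller of [1], started from zero, satisfies Definition 2. It applies one common linear filter to each $\varepsilon_i-\hat\varepsilon_i$. If $r$ is the left null vector of the normalized Laplacian, then $\sum_ir_i(\varepsilon_i-\hat\varepsilon_i)=0$, and hence $\sum_ir_i\tilde u_i=0$. Thus $\sum_ir_i\tilde x_i$ responds to $\sum_ir_if_i$ in open loop. The boundedness claimed in Theorem 5 of [1] consequently fails for a resonant attack on one root, and a different design is needed.

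## III. Attack Analysis for Arbitrary Compensators

This section proves the lower bounds. Exact confinement is treated first, followed by the case in which intact agents may react slightly.

### A. IMP-Based Attacks That No Agent Can Answer

**Theorem 1.** Let $\rho\ge1$. Suppose that a compensator gives $\tilde u_i\equiv0$ for all intact agents under every admissible IMP-based attack. Then there is an admissible IMP-based attack under which no agent ever reacts and $\tilde x$ is unbounded.

*Proof.* Take $\lambda\in\Sigma$ and $y\ne0$ with $y^*A=\lambda y^*$. By stabilizability, there is a real vector $g_0$ with $y^*Bg_0\ne0$ and $\|g_0\|\le b/\Theta$. Let $g(k)=g_0\operatorname{Re}\lambda^k$, and let $\xi$ be the zero-state response of $(A,B)$ to $g$. Then
$$y^*\xi(k)=\tfrac12\lambda^{k-1}y^*Bg_0\sum_{t<k}(1+\bar\lambda^{2t}),$$
so $\xi$ is unbounded.

For each $i$ with $\tau_i>0$, choose $S_i\in\mathcal S$ with $i\notin S_i$ and $\psi_i=(PG_{S_i}\tau)_i\ge\tau_i$. For real $a$ with $|a|\le\tau_i$, define the admissible IMP-based attack
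$$f_j=(a/\psi_i)(G_{S_i}\tau)_j\,g.\tag{5}$$
If no agent reacts before time $k$, then (1) gives, on $[0,k]$,
$$e_i=a\xi,\qquad e_j=-(a/\psi_i)\tau_j\,\xi\quad(j\in S_i).\tag{6}$$

We claim that $\mu_{i,k}(a\xi(0),\dots,a\xi(k))=0$ for all $i$, $k$ and $|a|\le\tau_i$. This is immediate if $k=0$ or $\tau_i=0$. Otherwise, assume the claim for all agents at earlier times and apply (5). Intact agents never react. The coefficient of $\xi$ in $e_j$ has magnitude at most $\tau_j$. Applying the hypothesis successively at times $0,\dots,k-1$ shows that no agent of $S_i$ reacts before time $k$. Hence agent $i$ observes $a\xi$ on $[0,k]$. It is intact, so it does not react at time $k$, which proves the claim.

Now apply (5) with $a=\tau_i>0$. By the claim, no agent ever reacts, and $e_i=\tau_i\xi$ is unbounded. $\square$

### B. Unavoidable Propagation to Intact Agents

When $\delta>0$, intact agents can signal to each other through small movements. In the next lemma, the attacker masks these signals.

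**Lemma 2.** Let $\rho>0$ and let a compensator be $(\delta,D)$-confining. Suppose that $\beta_0,\dots,\beta_M\ge0$ satisfy
$$\Theta\beta_l+2\delta\le b\quad(l\le M),\qquad \beta_{l+1}+2\delta/\tau_*\le\rho\beta_l\quad(l<M).\tag{7}$$
Then
$$D\ge\frac1{2n}\sum_{l=1}^M\beta_l\|A^{l-1}B\|.\tag{8}$$

*Proof.* Put $v_i=\tilde u_i+f_i$ and $\eta_i=\sum_jp_{ij}v_j-v_i$. Then
$$e_i(k)=\sum_{l=1}^kA^{l-1}B\,\eta_i(k-l),\tag{9}$$
so $\tilde u_i(k)$ is a function of $\eta_i(0),\dots,\eta_i(k-1)$. Let $W_i(k)$ be the set of sequences $w(0),\dots,w(k-1)$ in $\mathbb R^m$ with $\|w(t)\|\le\tau_i\beta_{k-t}$. We prove the following by induction on $k\le M$.

*Claim.* For every $i$, each $w\in W_i(k)$ equals $(\eta_i(0),\dots,\eta_i(k-1))$ under some admissible attack that leaves $i$ intact.

The claim implies that $\|\tilde u_i(t)\|\le\delta$ whenever $(\eta_i(0),\dots,\eta_i(t-1))$ is an initial segment of a member of $W_i(k)$. This holds even if $i$ is compromised, because its compensator receives the same data.

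If $k=0$ or $\tau_i=0$, the attack-free run proves the claim. Otherwise, choose $S\in\mathcal S$ with $i\notin S$ such that $\phi=G_S\tau$ satisfies $\psi=(P\phi)_i\ge\rho\tau_i$. We construct an attack on $S$ successively for $t=0,\dots,k-1$.

The part constructed before time $t$, continued by zero, is admissible and determines $\tilde u(t)$. Hence $\|\tilde u_j(t)\|\le\delta$ for $j\notin S$. Define vectors $\bar v_j$ by
$$\bar v_j=\tilde u_j(t)\quad(j\notin S),\qquad \bar v_j=\sum_lp_{jl}\bar v_l\quad(j\in S).$$
Each $\bar v_j$ is a convex combination of intact inputs, so $\|\bar v_j\|\le\delta$. Set
$$\omega(t)=\frac1\psi\Big(w(t)-\sum_jp_{ij}\bar v_j+\bar v_i\Big),\qquad f_j(t)=\bar v_j+\phi_j\omega(t)-\tilde u_j(t)\quad(j\in S).$$
Then $v_j(t)=\bar v_j+\phi_j\omega(t)$ for all $j$. By (1), $\eta_i(t)=w(t)$ and $\eta_j(t)=-\tau_j\omega(t)$ for $j\in S$. By (7),
$$\|\omega(t)\|\le\frac{\tau_i\beta_{k-t}+2\delta}{\rho\tau_i}\le\beta_{k-1-t}.$$
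The same bound holds at earlier steps. Thus, for $j\in S$, the sequence $(\eta_j(0),\dots,\eta_j(t-1))$ is an initial segment of a member of $W_j(k-1)$. The induction hypothesis gives $\|\tilde u_j(t)\|\le\delta$. Therefore $\|f_j(t)\|\le2\delta+\Theta\beta_{k-1-t}\le b$, and the attack remains admissible. The claim follows.

Take $i$ with $\tau_i=1$ and $k=M$. Fix a coordinate $r$, and choose $w(M-l)$ of norm $\beta_l$, aligned with row $r$ of $A^{l-1}B$. By (9),
$$\sum_{l=1}^M\beta_l\|\operatorname{row}_r(A^{l-1}B)\|\le\|e_i(M)\|\le2D.$$
Summing over the $n$ coordinates proves (8). $\square$

**Theorem 2.** Every $(\delta,D)$-confining compensator satisfies the following.

1. If $\rho>1$, then $\delta>\dfrac b4\min\Big\{1,\dfrac{(\rho-1)\tau_*}{\Theta}\Big\}$, however large $D$ is.
2. If $\rho=1$ and $0<\delta\le\dfrac{\tau_*b}{8\Theta}$, then $D\ge c_0\dfrac b\Theta\Big(\dfrac{\tau_*b}{\Theta\delta}\Big)^q$.
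3. If $0<\rho<1$ and $\delta=0$, then $D\ge c_0\dfrac b\Theta\dfrac{\rho}{(1-\rho)^q}$.

*Proof.* Take a left Jordan chain $y_1,\dots,y_q$ for an eigenvalue $\lambda\in\Sigma$, with $y_1$ the eigenvector. By stabilizability, $\|y_1^*A^lB\|=\|y_1^*B\|>0$ for all $l$. Also, $\lambda^{-l}y_q^*A^lB$ is a polynomial in $l$ of degree exactly $q-1$. Hence $\|A^{l-1}B\|\ge c_0l^{q-1}$ for all $l\ge1$.

If part 1 fails, then $\beta_l=b/(2\Theta)$ satisfies (7) for every $M$. This contradicts (8) as $M\to\infty$.

For part 2, take $M=\lfloor\tau_*b/(8\Theta\delta)\rfloor$ and $\beta_l=b/(2\Theta)-2\delta l/\tau_*$. Then (7) holds, $\beta_l\ge b/(4\Theta)$, and $M\ge\tau_*b/(16\Theta\delta)$. Apply (8) with $\sum_{l\le M}l^{q-1}\ge M^q/q$.

For part 3, take $\beta_l=\rho^lb/\Theta$, let $M\to\infty$, and use
$$\sum_{l\ge1}l^{q-1}\rho^l\ge\sum_{l\ge1}\binom{l+q-2}{q-1}\rho^l=\frac\rho{(1-\rho)^q}.\qquad\square$$

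**Remark 2.** A known bound $b$ is needed as soon as two attackable agents are joined by an edge $j\to i$. An unrestricted attack on $j$ can produce any sequence $\eta_i$. If $i$ never reacts while intact, it then never reacts to an attack on itself either.

## IV. Resilient Control Protocol for Attack Confinement: A Dead-Zone Approach

This section shows that $\rho<1$ is sufficient. A dead-zone compensator is designed first, and an internal model is then added to recover the compromised agents.

Fix $s$ satisfying (2) and put $\Lambda=\max_{S\in\mathcal S}\|G_Ss\|_\infty\ge1$. Let $E$ be the span of the real and imaginary parts of the eigenvectors of $A$ with eigenvalues in $\Sigma$. Let $\|\cdot\|_0$ be the Euclidean norm in real Jordan coordinates, in which $A$ is an isometry on $E$. Define
$$\Phi=A^n,\qquad \alpha=1+\frac1{2\Lambda},\qquad |x|=\sup_{t\ge0}\alpha^{-t}\|\Phi^tx\|_0.$$
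Then $|\Phi x|\le\alpha|x|$ for all $x$, and $|\Phi x|=|x|$ for $x\in E$. Since $\|\Phi^t\|\le C(t+1)^{q-1}$, we have $c_0\|x\|\le|x|\le\kappa\|x\|$ for some $\kappa\le C\Lambda^{q-1}$.

Allow sensor corruption $\|\nu_i(k)\|\le b_s$ at all agents, with $b_s\ge0$ known. Let $\mathcal C=[A^{n-1}B,\dots,AB,B]$ and $\Pi=\mathcal C\mathcal C^\dagger$, and set
$$\bar w=\kappa b\sum_{r<n}\|A^rB\|,\qquad \gamma=4\kappa b_s+2\bar w,\qquad \theta_i=\gamma T(s)_i+\kappa b_s.$$
Define $\operatorname{dz}_\theta(e)=0$ for $|e|\le\theta$ and $\operatorname{dz}_\theta(e)=(1-\theta/|e|)e$ otherwise. At each time $tn$, agent $i$ chooses its next $n$ inputs by
$$\zeta_i(t)=\operatorname{dz}_{\theta_i}\big(\Pi e_i(tn)\big),\qquad \operatorname{col}\big(\tilde u_i(tn),\dots,\tilde u_i(tn+n-1)\big)=\mathcal C^\dagger\Phi\zeta_i(t).\tag{10}$$

**Theorem 3.** Let $\rho<1$. In place of Assumption 2, assume only that $A$ has spectral radius one. Under (10) and any admissible attack, the following hold.

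1. Intact agents have $\tilde u_i\equiv0$, and all agents have $\|\tilde x_i(k)\|\le C\Lambda^q(b+b_s)$.
2. If $\nu=0$ and $f(k)\to0$, then $\operatorname{dist}(\tilde x_i(k),E)\to0$ for all $i$.

*Proof.* The subspace $\operatorname{im}\mathcal C$ is $A$-invariant and contains all $\tilde x_i(k)$ and $\zeta_i(t)$. Hence $y_i(t)=\tilde x_i(tn)$ satisfies
$$y_i(t+1)=\Phi\big(y_i(t)+\zeta_i(t)\big)+w_i(t),\tag{11}$$
where $w_i$ is the effect of the attack over one block. We have $|w_i|\le\bar w$, and $w_i=0$ for intact $i$.

Let $S$ be the compromised set and $X=\gamma G_Ss$. We show by induction that $|y_i(t)|\le X_i$ for all $i$. This holds at $t=0$.

For $i\notin S$, the hypothesis gives $y_i(t)=0$ and
$$|\Pi e_i(tn)|\le(PX)_i+\kappa b_s\le\theta_i.$$
Thus $\zeta_i(t)=0$ and $y_i(t+1)=0$.

For $i\in S$, write $y_i+\zeta_i=\sum_jp_{ij}y_j+\Pi\nu_i-(\Pi e_i-\zeta_i)$. The last bracket has norm at most $\theta_i$. By (1) and (2),
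$$|y_i+\zeta_i|\le X_i-\gamma s_i+\gamma T(s)_i+2\kappa b_s\le X_i-(\gamma-2\kappa b_s).$$
Since $(\alpha-1)X_i\le\gamma/2$ and $\gamma\ge2\kappa b_s$,
$$|y_i(t+1)|\le X_i+\gamma/2-(\gamma-2\kappa b_s)+\bar w=X_i.$$
This closes the induction. It follows that $|y_i|\le\gamma\Lambda$ and $|\zeta_i|\le3\gamma\Lambda$. By (3) and (10), the states within each block are bounded by $C(\gamma\Lambda+b)$, which proves part 1.

For part 2, we have $w(t)\to0$ and $\zeta_i(t)=\chi_i(t)e_i(tn)$ with scalars $\chi_i(t)\in[0,1]$. So $y_i+\zeta_i$ is a convex combination of the $y_j$. Iterating (11) a fixed number $L$ of times gives $y_i(t)=\Phi^L\bar y+o(1)$, where $\bar y$ is a convex combination of the $y_j(t-L)$. Every limit point $z$ of $y_i(t)$ therefore satisfies
$$z=\Phi^Lz_L\ \text{ with }|z_L|\le\gamma\Lambda,\quad\text{for every }L.$$
The component of $z$ in the stable subspace must then vanish. For $\lambda\in\Sigma$, its component $z^\lambda$ in the generalized eigenspace has a bounded backward orbit under $\Phi$. That orbit is $\lambda^{-nL}$ times a polynomial in $L$, which is nonconstant unless $(A-\lambda I)z^\lambda=0$. Thus $z\in E$. Consequently $y_i(t)$, $e_i(tn)$ and $\zeta_i(t)$ all approach $E$.

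It remains to treat the times within a block. By (11),
$$e_i((t+1)n)=\Phi\Big(e_i(tn)-\zeta_i(t)+\sum_{j\in S}p_{ij}\zeta_j(t)\Big)+o(1).$$
The vector in parentheses approaches $E$, on which $\Phi$ is an isometry. Using $|e_i-\zeta_i|\le\theta_i$ and $|\zeta_i|=\max\{0,|e_i|-\theta_i\}$, we obtain
$$|\zeta_i(t+1)|\le\sum_{j\in S}p_{ij}|\zeta_j(t)|+o(1).$$
Since $P_{SS}$ is nonnegative and Schur, $\zeta(t)\to0$. Hence $\tilde x_i(tn+r)=A^ry_i(t)+o(1)$ for $0\le r<n$. Part 2 follows from $AE=E$. $\square$

A dead zone can leave a residual error of the order of its width. The next result removes this error for IMP-based attacks, including those that start at an unknown time.

**Theorem 4.** Let $\rho<1$ and $\nu=0$. There is a confining compensator for which $\tilde x(k)\to0$ whenever the admissible attack is the sum of an IMP-based signal and a signal tending to zero.

*Proof.* Consider the real filter
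$$\pi(z)=\prod_{\lambda\in\Sigma}(1-\lambda z^{-1})=1+\sum_{l=1}^r\pi_lz^{-l},$$
acting on signals that vanish at negative times. Put $v_i=\tilde u_i+f_i$, $u_i'=\pi\tilde u_i$, $f_i'=\pi f_i$ and $\xi_i=\pi^{-1}\tilde x_i$. Then
$$\begin{aligned}
v_i(k)&=-\textstyle\sum_{l=1}^r\pi_lv_i(k-l)+u_i'(k)+f_i'(k),\\
\tilde x_i(k+1)&=A\tilde x_i(k)+Bv_i(k),\\
\xi_i(k)&=-\textstyle\sum_{l=1}^r\pi_l\xi_i(k-l)+\tilde x_i(k).
\end{aligned}\tag{12}$$
This is a system of the form (3), with input $u_i'$, attack $f_i'$ and state
$$z_i(k)=\big(v_i(k-1),\dots,v_i(k-r),\ \tilde x_i(k),\ \xi_i(k-1),\dots,\xi_i(k-r)\big).$$
Its state matrix $\mathbf A$ is block triangular and has the same set of eigenvalues as $A$. The attack $f'$ vanishes outside $S$ and is bounded by $b(1+\sum_{l\ge1}|\pi_l|)$.

Agent $i$ can compute $\sum_jp_{ij}(z_j(k)-z_i(k))$ from $e_i(0),\dots,e_i(k)$. Its entries are $e_i(k)$, past values of $\pi^{-1}e_i$, and past values of $\eta_i(t)=B^\dagger(e_i(t+1)-Ae_i(t))$.

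Apply (10) to the system (12), and set $\tilde u_i=\pi^{-1}u_i'$. By Theorem 3, the $z_i$ are uniformly bounded. Intact agents have $u_i'\equiv0$, and hence $\tilde u_i\equiv0$. The compensator is therefore confining.

The filter $\pi$ annihilates IMP-based signals after $r$ steps, so $f'\to0$ for the attacks in the statement. By Theorem 3, $z_i(k)$ approaches the real span of the eigenvectors of $\mathbf A$ with eigenvalues $\lambda\in\Sigma$. In such an eigenvector, the shift structure forces the last $r$ blocks to be $\lambda^{-1}\xi_0,\dots,\lambda^{-r}\xi_0$ for some $\xi_0$. The last line of (12) then shows that its $\tilde x$ block is $\pi(\lambda)\xi_0=0$. Hence $\tilde x_i(k)\to0$. $\square$

**Corollary 1.** Under Assumptions 1 and 2, with $\nu=0$ and any known $b>0$, the following are equivalent.

1. $\rho<1$.
2. Some confining compensator gives $\tilde x(k)\to0$ under every admissible IMP-based attack.
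3. A confining compensator exists.
4. Some compensator keeps intact agents unperturbed and $\tilde x$ bounded under each admissible IMP-based attack.

*Proof.* Theorem 4 gives $1\Rightarrow2$. The implications $2\Rightarrow3\Rightarrow4$ are immediate, and Theorem 1 gives $4\Rightarrow1$. $\square$

**Remark 3.** The threshold depends neither on $b$ nor on the particular dynamics allowed by Assumption 2. By Theorem 3, the threshold for confinement is also unchanged by sensor attacks of known bounded size, even if every sensor is attacked.

## V. Results for Specific Networks

This section evaluates the threshold and tests the sharpness of Theorem 2. All edge weights equal one, and $\mathcal S$ consists of the sets of at most $F\ge1$ agents.

### A. Degree and Clique Conditions

**Theorem 5.** Under Assumption 1, the following hold.

1. If all in-degrees are at least $d\ge2F$, then $\rho\le F/(d-F+1)<1$. One can take $\Lambda\le d/(d-2F+1)$, independently of $N$.
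2. If all in-degrees lie between $1$ and $F$, then $\rho\ge1$.
3. If the graph is undirected, has minimum degree at least $F+1$, and has no cycle of length at most $F+1$, then $\rho\le F/(F+1)$.
4. If the graph is undirected and $(2F-1)$-regular, then $\rho=1$ when it contains a clique on $F+1$ nodes, and $\rho<1$ otherwise.
5. With $F$ part of the input, deciding whether a confining compensator exists is coNP-complete on the graphs of part 4.

*Proof.* If all in-degrees are at least $d\ge|S|\ge1$, the row sums of $P_{SS}$ are at most $(|S|-1)/d$. Hence
$$\|G_S\mathbf 1\|_\infty\le\frac d{d-|S|+1}.\tag{13}$$
For $d\ge F$, this gives $T(\mathbf 1)\le\frac F{d-F+1}\mathbf 1$. Part 1 follows from Lemma 1, with $s=\frac{d-F+1}{d-2F+1}\mathbf 1$.

For part 2, taking $S$ to be the set of in-neighbors of $i$ shows that $T(\mathbf 1)_i\ge1$ for each $i$.

For part 3, let $d=F+1$ and $i\notin S$. The set $S\cup\{i\}$ induces a forest, so each connected component of $S$ contains at most one neighbor of $i$. On a component with $t$ nodes, (13) bounds $G_S\mathbf 1$ by $d/(d-t+1)\le t$. Summing over components gives $(PG_S\mathbf 1)_i\le F/d$, and Lemma 1 applies.

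For part 4, let $d=2F-1$, $i\notin S$ and $\phi=G_S\mathbf 1$. By (13), $\phi_j\le d/F$, so $(P\phi)_i\le1$ and $\rho\le1$. Equality in $(P\phi)_i\le1$ requires that $S$ consist of $F$ neighbors of $i$, each with $\phi_j=d/F$. If $j\in S$ has $t$ neighbors in $S$, then (1) gives $\phi_j\le1+t/F$. Equality therefore forces $t=F-1$ for each $j$, so that $S\cup\{i\}$ is a clique.

Without such a clique, every entry of $T(\mathbf 1)$ is below one, and $\rho<1$. If $Q$ is a clique on $F+1$ nodes, the choices $S=Q\setminus\{i\}$ give $T(\mathbf 1_Q)\ge\mathbf 1_Q$, so $\rho=1$.

For part 5, a clique certifies a negative answer, so the problem is in coNP. For hardness, take an instance $(H,k)$ of the NP-complete clique problem [17], where $H$ has $v\ge k\ge3$ nodes. Add $v$ nodes adjacent to all other nodes, obtaining $H'$. Put $F=k+v-1$ and $d=2F-1$. Each node $u$ of $H'$ has deficiency $r_u=d-\deg u\in[2,d]$.

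Take $2d$ copies of $H'$, indexed by $\{0,1\}\times\mathbb Z_d$. Join $(u,0,a)$ to $(u,1,a+t)$ for $0\le t<r_u$. The resulting graph is connected and $d$-regular, and no added edge lies in a triangle. It therefore contains a clique on $F+1=k+v$ nodes exactly when $H$ contains one on $k$ nodes. Part 4 and Corollary 1 finish the reduction. $\square$

**Remark 4.** Parts 1 and 3 allow graphs with a cut vertex, whereas identifying $F$ arbitrary misbehaving agents requires connectivity $2F+1$ [3]. The models differ. Here the attack is bounded, and each compromised agent still runs its own compensator.

### B. Complete Graph and Directed Ring

**Example 1.** On the complete graph with $N>F$, (13) is an equality and $T(\mathbf 1)=\frac F{N-F}\mathbf 1$. Thus $\rho=F/(N-F)$, and confinement is possible exactly when $N>2F$. In that case $\Theta<2$, and $s=\mathbf 1/(1-\rho)$ gives $\Lambda<2/(1-\rho)$. Combine Theorems 2 and 3 with the one-step bound $D\ge b\|B\|$. The optimal error of a confining compensator is then of order
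$$b\Big(\frac N{N-2F}\Big)^q,$$
with constants depending only on $(A,B)$. The exponent in part 3 of Theorem 2 is therefore sharp for every $q$.

Now consider single integrators, $A=B=1$, on a directed ring with $F=1$. Here $e_i=\tilde x_{i-1}-\tilde x_i$ for $i\in\mathbb Z_N$, and $\rho=\Theta=\tau_*=1$. Exact confinement is impossible, and Theorem 2 gives $D\ge c_0b^2/\delta$ for $0<\delta\le b/8$. The next theorem attains this order as $\delta\to0$. A small movement sent around the ring breaks the tie between the compromised agent and its successor.

**Theorem 6.** On this ring, let $N\ge3$ and $0<\delta\le b$. There is a $(\delta,D)$-confining compensator with $D=(N+2)b+9b^2/\delta$, under which intact agents deviate by at most $\delta$.

*Proof.* Let $t_i$ be the first time at which $e_i\ne0$, and let $\sigma_i$ be the sign of $e_i(t_i)$. Agent $i$ applies $\tilde u_i(t_i)=\sigma_i\delta$, and applies zero at all other times before $t_i+N-1$. At time $t_i+N-1$ it computes
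$$\ell_i=\sigma_i\big(e_i(t_i+N-1)-e_i(t_i+N-2)\big),\qquad \theta_i=Nb+\frac{3b}\delta\max\{0,\ell_i+2b\}.$$
From that time on it applies $\tilde u_i=\operatorname{dz}_{\theta_i}(e_i)$, with the absolute value as norm.

Let agent $0$ be compromised. If it never deviates, no agent reacts. Otherwise, let it first deviate at time $k_0$ with sign $\sigma$, and put $k_1=k_0+N-1$. Then $t_0=t_1=k_0$, $\sigma_0=-\sigma$ and $\sigma_1=\sigma$. For $i=1,\dots,N-1$, the deviation $\tilde x_i$ changes from $0$ to $\sigma\delta$ at time $k_0+i$.

Since $N\ge3$, agents $0$ and $1$ apply no input at time $k_1-1$. Hence
$$\ell_1=\sigma f_0(k_1-1),\qquad \ell_0=-\sigma\big(\sigma\delta-f_0(k_1-1)\big)=\ell_1-\delta.$$
Both numbers lie in $[-2b,b]$. Thus $\theta_1=\theta_0+3b$ and $Nb\le\theta_0\le Nb+9b^2/\delta$.

Up to time $k_1$, we have $|\tilde x_0|\le Nb+\delta\le\theta_0+2b$. Suppose that at some time $k\ge k_1$ all intact deviations equal $\sigma\delta$ and $|\tilde x_0|\le\theta_0+2b$. Then $|e_1|\le\theta_1$ and $e_2=\dots=e_{N-1}=0$, so no intact agent moves. Also,
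$$|\tilde x_0(k+1)|\le|\tilde x_{N-1}(k)|+\theta_0+b\le\theta_0+2b.$$
Both properties therefore persist for all time. $\square$

## VI. Conclusion

For stabilizable agents of spectral radius one under attacks of known bounded size, deterministic feedback from the local tracking error can confine attacks exactly when $\rho<1$. With uncorrupted sensors, the same condition permits asymptotic recovery from IMP-based attacks while intact agents remain unperturbed. For $\rho>1$, bounded error is incompatible with arbitrarily small propagation. For $\rho=1$, reducing propagation forces the error to grow, at a rate that is attained for single integrators on the directed ring.

Exponentially unstable agents are not settled here. Lemma 2 does not use Assumption 2, and it shows that stabilizable agents of spectral radius $a>1$ require $a\rho<1$. We have not determined the exact threshold in that case.
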